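# Classification with Locality-Sensitive Filters: a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

CapNN hashes points with random spherical caps and classifies the hashes with a naive Bayes filter. Its main guarantee, due to da Cunha, Rivet, Serafim, Xu and Natale, asserts that two dense distributions with a margin are distinguished with probability at least $1-2\delta$. We show that this assertion is false as printed, so it cannot be proved at its literal strength. We then correct it and give a proof that is simpler than the original argument. The proof needs no net, no covering lemma and no external result, and it gives the same confidence with a shorter hash. The corrected statement omits the bias of the filter. A second short argument treats the unmodified filter, which provably needs more samples.

## 1 Introduction

Filter-based classifiers summarise each class by counting how often each bit of a locality-sensitive hash is active. Counts from different clients can be added, which makes these methods suitable for one-shot federated learning [2]. Da Cunha et al. [1] proposed such a classifier, CapNN, whose bits record membership in random spherical caps.

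Their main result [1, Lemma 4.7] concerns two $(\eta/2,\delta)$-dense distributions on $\mathbb S^{d-1}$ with margin $\eta$ (see section 4 for the definitions). Write $a_s$ for the normalised area of a cap of radius $s$. The result asserts that caps of radius $\eta$ give error at most $2\delta$ when the sample size and the hash length are

$$
n_0=\left\lceil\frac{\log(1/\delta)}{-\log(1-a_{\eta/2})}\right\rceil,
\qquad
m_0=\left\lceil\frac{\log\big((1+8/\eta)^d/\delta\big)}{-\log(1-a_{\eta/4})}\right\rceil .
$$

The argument quotes a bound on the size of a net of the sphere and takes a union bound over the net, to show that every point is near the centre of a cap. It then looks for a training point in the cap near the test point. This raises two questions:

1. Is it necessary to cover the sphere?
2. When does one cap shared with a training point force the correct label?

**Our contributions.** The answer to the first question is no. We choose a nearby training point *first*. Only one location then needs a cap, namely the midpoint between that training point and the test point. This gives the short proof of Theorem 4.6, which is independent of the other results of section 4, and it removes the factor $(1+8/\eta)^d$.

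The second question leads to three corrections of the printed statement.

- **Radius.** The statement in [1] has caps of radius $\eta$, whereas its proof uses diameter $\eta$. The margin should be at least twice the radius (Claim 4.3).
- **Density.** The statement assumes that balls have mass at least $\delta$, whereas its proof uses mass $a_{\eta/2}$. The sample size must match the mass assumed (Claim 4.4).
- **Bias.** The proof considers only caps containing the test point. Through the bias term, the other caps can overturn the decision, even after the first two corrections (Claim 4.5).

Because of the last point, either the filter or the sample size has to change. We prove a theorem for each choice. Put

$$
T(p)=\frac{\log(1/\delta)}{-\log(1-p)},
\qquad\text{so that}\qquad (1-p)^k\le\delta\ \text{ for all } k\ge T(p).
$$

For margin $\eta$ and error $2\delta$, the statements compare as follows.

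| | Cap radius | Mass of $\eta/2$-balls | Hash length | Samples per class | Bias |
|---|---|---|---|---|---|
| [1, Lemma 4.7] (false) | $\eta$ | $\ge\delta$ | $m_0$ | $T(a_{\eta/2})$ | kept |
| Theorem 4.6 | $\eta/2$ | $\ge\beta$, for any $\beta$ | $T(a_{\eta/4})<m_0$ | $T(\beta)$ | omitted |
| Theorem 4.7 | $\eta/2$ | no assumption | $T(a_{\eta/4})<m_0$ | $(em/\delta)^8$ | kept |

Here $m$ is the hash length used. Both theorems also allow radius $\eta$ when the margin is $2\eta$.

## 2 Related Work

The closest work is [1], and we know of no other proof or correction of its guarantee. We keep two of its ideas: density supplies a nearby training point, and the margin keeps the other class out of small caps.

**Sparse expansive representations.** Sinha and Ram [3] and Ram and Sinha [2] give conditions under which filters built on FlyHash agree with nearest-neighbour classification. Their scores involve only the active bits of the test point, as does the score in Theorem 4.6. Dasgupta and Tosh [4] prove approximation results for such representations through estimates that are uniform over the input space. Sinha [5] proves consistency and minimax rates for classifiers built on them. These results concern other hashes and decision rules.

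**Spherical filters.** Bounding the probability that no random cap contains a fixed close pair is the standard correctness argument for locality-sensitive filtering, introduced by Becker et al. [6]; see also Becchetti et al. [7, section 4.3]. Our simplification is to apply it in place of the covering argument of [1].

**Other borrowed ideas.** Claim 4.3 reuses the four-point example that [1, Claim 4.2] directs against SimHash, together with the classical XOR obstruction to linear separation [8]. Claim 4.4 is the usual rare-point lower bound of learning theory [9]. Theorem 4.7 combines two standard tools, leave-one-out symmetry and Chernoff's exponential moment method.

## 3 The CapNN classifier

This section recalls the construction of [1]. Throughout, $d\ge2$, $0<\eta<2$ and $0<\delta<1/2$, and logarithms are natural.

### 3.1 CapHash

The cap of radius $s$ centred at $\boldsymbol v\in\mathbb S^{d-1}$ is $\{\boldsymbol x\in\mathbb S^{d-1}:\|\boldsymbol x-\boldsymbol v\|_2\le s\}$. Its angular radius is $\theta(s)=2\arcsin(s/2)$. Since $\theta$ is convex and $\theta(0)=0$,

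$$
\theta(\eta/4)\le\tfrac12\,\theta(\eta/2). \tag{1}
$$

As in the analysis of [1], we use the variant CapHash\*. It draws caps $C_1,\dots,C_m$ of a common radius $r$ with independent uniform centres, and sets $f(\boldsymbol x)_i=\mathbf 1_{\{\boldsymbol x\in C_i\}}$.

### 3.2 Cross-entropy filter

The training set consists of $\mathbf X_1,\dots,\mathbf X_n\sim\mathcal X$ and $\mathbf Y_1,\dots,\mathbf Y_n\sim\mathcal Y$. The caps, the training points and the test point are all independent, and probabilities are taken over all of them.

Let $N_i$ and $M_i$ count the training points in $C_i$ from $\mathcal X$ and from $\mathcal Y$, respectively. The rule of succession estimates the mass of $C_i$ under $\mathcal X$ by $(N_i+1)/(n+2)$. The resulting filter and bias are

$$
z_i=\log\frac{N_i+1}{n+1-N_i},
\qquad
b=\sum_{i=1}^m\log\frac{n+1-N_i}{n+2},
$$

and those of $\mathcal Y$ are defined in the same way from the $M_i$.

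The *cross-entropy filter* chooses the class with the larger score $\boldsymbol z^\top f(\boldsymbol x)+b$. The *bias-free filter* compares the scores $\boldsymbol z^\top f(\boldsymbol x)$ instead. Ties may be resolved by a fixed label or by a coin. For the cross-entropy filter, the score of $\mathcal X$ minus that of $\mathcal Y$ is

$$
\Delta(\boldsymbol x)=\sum_{i:\,\boldsymbol x\in C_i}\log\frac{N_i+1}{M_i+1}
+\sum_{i:\,\boldsymbol x\notin C_i}\log\frac{n+1-N_i}{n+1-M_i}. \tag{2}
$$

## 4 Theoretical results

We first show why the printed statement has to change, and then prove the two guarantees. The hypotheses are those of [1].

**Definition 4.1.** Distributions $\mathcal X$ and $\mathcal Y$ have *margin* $\eta$ if independent samples $\mathbf X\sim\mathcal X$ and $\mathbf Y\sim\mathcal Y$ satisfy $\|\mathbf X-\mathbf Y\|_2>\eta$ almost surely.

**Definition 4.2.** A distribution on $\mathbb S^{d-1}$ is *$(s,\beta)$-dense* if it gives mass at least $\beta$ to every cap of radius $s$ centred in its support.

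The first claim shows that the radius cannot in general be as large as the margin, however many samples are available. We write $\boldsymbol e_1,\boldsymbol e_2$ for the first two coordinate vectors.

**Claim 4.3.** *Let $\delta=1/20$. For some $\eta$ there are $(\eta/2,1/2)$-dense distributions with margin $\eta$ such that, for $r=\eta$, $m=m_0$ and every $n$, each of the two filters has error greater than $2\delta$ on some class.*

*Proof.* Take $\mathcal X=\mathrm{Unif}\{\pm\boldsymbol e_1\}$ and $\mathcal Y=\mathrm{Unif}\{\pm\boldsymbol e_2\}$, and let $\eta\uparrow\sqrt2$. The caps tend to hemispheres while $m_0$ stays bounded. So, with probability $1-o(1)$, every cap contains exactly one point of each antipodal pair, and

$$
f(\boldsymbol e_1)+f(-\boldsymbol e_1)=f(\boldsymbol e_2)+f(-\boldsymbol e_2).
$$

The difference of scores is affine in $f$, so it has the same sum over the two pairs. Hence either one of the four points receives the wrong sign, or all four are ties. The average of the two class errors is therefore at least $1/4-o(1)$. □

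The second claim shows that $n_0$ samples are too few when balls are only known to have mass $\delta$.

**Claim 4.4.** *Let $\eta=1/2$ and let $\delta$ be small enough. For every learning rule using $n_0$ samples per class, there are $(\eta/2,\delta)$-dense distributions with margin $2\eta$ on which it has error greater than $2\delta$ on some class.*

*Proof.* Start with point masses at $\boldsymbol e_1$ and $-\boldsymbol e_1$. Form two instances by moving mass $10\delta$ to $\boldsymbol e_2$, from the first class or from the second. Since $n_0=O(\log(1/\delta))$, the training set misses $\boldsymbol e_2$ with probability $(1-10\delta)^{n_0}=1-o(1)$, and it is then the same in both instances.

Given that training set, one of the two labels is assigned to $\boldsymbol e_2$ with probability at most $1/2$. In the instance where this label is correct, its class has error at least $(5-o(1))\delta$. □

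In the third claim we take $\delta=a_{\eta/2}$ and margin $2\eta$, so neither of the previous problems arises.

**Claim 4.5.** *Fix $c\in(1,2)$, let $\eta$ be small enough, and set $\delta=a_{\eta/2}$. There are $(\eta/2,\delta)$-dense distributions with margin $2\eta$ such that the cross-entropy filter has error greater than $2\delta$ on $\mathcal X$ whenever $m=m_0$, $\eta/2\le r\le\eta$ and $n_0\le n\le\delta^{-c}$.*

*Proof.* Let $\eta\to0$. Then $n_0\sim\delta^{-1}\log(1/\delta)$, so the range of $n$ is non-empty and $n\delta\to\infty$. Also, $\mu:=m_0a_r\ge m_0a_{\eta/4}\to\infty$.

Let $\mathcal X$ put mass $10\delta$ on $\boldsymbol e_1$ and the rest on $-\boldsymbol e_1$, and let $\mathcal Y=\mathrm{Unif}\{\pm\boldsymbol e_2\}$. No cap contains two of these four points. Let $K_1,\dots,K_4$ count the caps containing $\boldsymbol e_1,-\boldsymbol e_1,\boldsymbol e_2,-\boldsymbol e_2$, respectively. Let $N$ and $M$ count the training points equal to $\boldsymbol e_1$ and $\boldsymbol e_2$. By (2),

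$$
\Delta(\boldsymbol e_1)=K_1\log(N+1)+K_2\log\frac{N+1}{n+1}
+K_3\log\frac{n+1}{n+1-M}+K_4\log\frac{n+1}{M+1}.
$$

All these counts are binomial with diverging means. By Chebyshev's inequality, $K_j/\mu$, $N/(10n\delta)$ and $2M/n$ tend to $1$ in probability. Thus, with probability $1-o(1)$,

$$
\Delta(\boldsymbol e_1)/\mu=\log(n\delta^2)+o(\log(1/\delta))\le(c-2+o(1))\log(1/\delta)<0 .
$$

The error on $\mathcal X$ is therefore at least $(10-o(1))\delta$. □

We now come to the corrected guarantee and its short proof.

**Theorem 4.6.** *Let $r\ge\eta/2$ and $0<\beta<1$, and let $\mathcal X$ and $\mathcal Y$ be $(\eta/2,\beta)$-dense with margin $2r$. If $n\ge T(\beta)$ and $m\ge T(a_{\eta/4})$, then the bias-free filter correctly labels a test point from either class with probability at least $1-2\delta$.*

*Proof.* By symmetry, let the test point $\boldsymbol x$ come from $\mathcal X$. Except with probability at most $(1-\beta)^n\le\delta$, some $\mathbf X_j$ lies within distance $\eta/2$ of $\boldsymbol x$. Take the first such point, and let $\boldsymbol u$ be the midpoint of the shortest arc joining it to $\boldsymbol x$.

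The caps are independent of $\boldsymbol u$. So, except with probability $(1-a_{\eta/4})^m\le\delta$, some cap has its centre within distance $\eta/4$ of $\boldsymbol u$. By (1), the angle from this centre to either $\boldsymbol x$ or $\mathbf X_j$ is at most $\theta(\eta/4)+\frac12\theta(\eta/2)\le\theta(r)$, so the cap contains both.

By the margin, almost surely every cap containing $\boldsymbol x$ has $M_i=0\le N_i$, and the inequality is strict for the cap just found. Since $z_i$ is a strictly increasing function of the count, $\mathcal X$ has the larger score. □

Taking $r=\eta/2$ gives the margin $\eta$ of [1], and $m=m_0$ is admissible. The choice $\beta=a_{\eta/2}$ gives the printed sample size $n_0$, and the choice $\beta=\delta$ gives the printed density hypothesis. When $\delta\ge a_{\eta/2}$, we have $T(\delta)\le n_0$, so both can be kept.

To retain the bias, we must also control the caps that miss the test point. By Claim 4.5, this requires more samples. Density is then no longer needed.

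**Theorem 4.7.** *Let $r\ge\eta/2$, and let $\mathcal X$ and $\mathcal Y$ be any distributions on $\mathbb S^{d-1}$ with margin $2r$. If $m\ge T(a_{\eta/4})$ and $n\ge(em/\delta)^8$, then the cross-entropy filter correctly labels a test point from either class with probability at least $1-2\delta$.*

*Proof.* By symmetry, let the test point be $\mathbf X_0\sim\mathcal X$. Put $t=\delta/m<1/2$, $L=\log(e/t)$ and $f_i=f(\mathbf X_0)_i$. Let $q_i$ be the fraction of $\mathbf X_0,\dots,\mathbf X_n$ lying in $C_i$.

Each cap splits these $n+1$ points into two parts, at most one of which holds a fraction less than $t$. The points are exchangeable, so $\mathbf X_0$ lies in such a part with probability at most $t$. Hence, except with probability at most $mt=\delta$, this happens for no cap. We can then bound each term of (2).

- If $f_i=1$, then $q_i\ge t$, and $M_i=0$ by the margin. The term equals $\log((n+1)q_i)\ge\log(nt)\ge7L$.
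- If $f_i=0$, then $1-q_i\ge t$. Using $(1-q)\log(1-q)\ge-q$, the term is at least $\log(1-q_i)\ge q_i\log(1-q_i)-q_i\ge-q_iL$.

Thus $\Delta(\mathbf X_0)\ge L\sum_i\xi_i$, where $\xi_i=7f_i-(1-f_i)q_i$. It remains to show that $\Pr[\sum_i\xi_i\le0]\le\delta$.

For this, condition only on $\mathbf X_0,\dots,\mathbf X_n$. The $\xi_i$ are then independent, and $\mathbb E f_i=\mathbb E q_i=a_r$. Since $(4/5)^7<1/4$ and $(5/4)^q\le1+q/4$ on $[0,1]$, we have

$$
(4/5)^{\xi_i}\le1-\tfrac34f_i+\tfrac14q_i .
$$

By (1), a cap of radius $r$ contains two caps of radius $\eta/4$ that meet only at its centre, so $a_r\ge2a_{\eta/4}$. Markov's inequality now gives

$$
\Pr\Big[\sum_i\xi_i\le0\Big]\le\prod_i\mathbb E\,(4/5)^{\xi_i}\le(1-a_r/2)^m\le(1-a_{\eta/4})^m\le\delta .\qquad\square
$$

## 5 Conclusions

Once corrected, the guarantee of [1] follows from two elementary events: a training point falls near the test point, and a cap centre falls near their midpoint. These events decide the bias-free filter. They do not decide the cross-entropy filter, which nevertheless reaches the same confidence with the same hash length after polynomially many samples in $m/\delta$. We have not optimised the exponent $8$, and a gap remains between Theorem 4.7 and the lower bound of Claim 4.5. Our counterexamples are worst-case constructions and do not affect the experimental findings of [1].
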